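# A four-point proof of the convergence rate for banded and tapered autocovariance matrix estimates

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the main theorem of McMurry and Politis (2010), which bounds the operator norm error of a tapered sample autocovariance matrix. The martingale theory behind the original proof is replaced by an inequality between four real numbers. The moment and dependence assumptions are unchanged, and the constant is explicit. We also correct the bias term for tapers that take negative values. As an application, we prove directly that the linear process bootstrap is valid for the sample mean, with either the Cholesky factor or the symmetric square root.

**Keywords:** Autocovariance matrix; physical dependence; Efron–Stein inequality; roundness; linear process bootstrap.

## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are consecutive observations on a stationary series with mean zero and autocovariances $\gamma_j=E[X_0X_j]$. Write

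$$\Sigma_n=[\gamma_{|i-j|}]_{i,j=1}^n,\qquad \hat\gamma_j=n^{-1}\sum_{i=1}^{n-j}X_iX_{i+j}.$$

Wu and Pourahmadi (2009) estimated $\Sigma_n$ by discarding the $\hat\gamma_j$ at large lags. McMurry and Politis (2010) allowed a gradual taper. Their main result, Theorem 1, bounds the operator norm error in $L^q$ for $1<q\le2$.

The work in that theorem lies in the estimate

$$\|\hat\gamma_j-E\hat\gamma_j\|_q=O(n^{1/q-1})\quad\text{uniformly in }j,$$

which is quoted as a lemma from Wu and Pourahmadi (2009). It comes from the martingale method of Wu (2005, 2007), which has three steps. Each product $X_iX_{i+j}$ is centred and expanded into an infinite series of martingale differences. These differences are compared with the physical dependence measure. Finally, Burkholder's inequality is applied. The inequality of von Bahr and Esseen (1965) could serve in the last step, but the first two would remain.

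Later treatments do not remove this input. Jentsch and Politis (2015) take the case $q=2$ of the estimate as a hypothesis. Xiao and Wu (2012) obtain a faster rate from large deviation bounds, under stronger assumptions.

The proof given here needs none of the three steps. For four points on the line, the $q$th powers of the two diagonals sum to at most the $q$th powers of the four sides. Taking expectations shows that the effect of resampling a set of innovations is subadditive in that set. The effect of resampling a single innovation is exactly what the dependence assumption controls.

Section 2 states the theorem, Section 3 gives the bootstrap application, and Section 4 contains the proofs. The proof of the main theorem is complete within Section 4.1.

## 2. THE ERROR OF THE TAPERED ESTIMATOR

For a vector $x$, let $|x|_p$ be its $\ell^p$ norm, with $|x|=|x|_2$, and let $\bar x$ be the average of its entries. The vector of ones is $\mathbf 1$. For a matrix $A$, put $\rho(A)=\max_{|x|=1}|Ax|$. For a random variable $U$, put $\|U\|_p=(E|U|^p)^{1/p}$.

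**DEFINITION 1.** *A taper is an even function $\kappa$ with $|\kappa|\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-c_\kappa,c_\kappa]$, where $c_\kappa\ge1$.*

Given a banding parameter $l$, set $w_j=\kappa(j/l)$ and $m=\lfloor c_\kappa l\rfloor$. When $l=0$, only the weight $w_0=1$ is non-zero. The estimator is

$$\hat\Sigma_{\kappa,l}=[w_{|i-j|}\hat\gamma_{|i-j|}]_{i,j=1}^n. \tag{1}$$

Dependence is measured as in Wu (2005). Assume $X_i=G(\ldots,\epsilon_{i-1},\epsilon_i)$, where $G$ is measurable and $\epsilon=(\epsilon_k)_{k\in\mathbb Z}$ is iid. Let $\epsilon'$ be an independent copy of $\epsilon$. If $F$ is a function of $\epsilon$ and $A\subseteq\mathbb Z$, then $F^A$ denotes the same function evaluated with $\epsilon_k'$ in place of $\epsilon_k$ for all $k\in A$. Define

$$\delta_p(i)=\|X_i-X_i^{\{0\}}\|_p,\qquad \Delta_p=\sum_{i\ge1}\delta_p(i).$$

Then $\delta_p(i)=0$ for $i<0$, and $\|X_i-X_i^{\{k\}}\|_p=\delta_p(i-k)$. We abbreviate

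$$M=\|X_1\|_{2q},\qquad \Theta=\Delta_{2q}+2M.$$

Since $\delta_{2q}(0)\le2M$, we have $\sum_{i\in\mathbb Z}\delta_{2q}(i)\le\Theta$.

**THEOREM 1.** *Suppose that $1<q\le2$, that $M$ and $\Delta_{2q}$ are finite, and that $0\le c_\kappa l<n-1$. With $d_q=4M\Theta$,*

$$\|\rho(\hat\Sigma_{\kappa,l}-\Sigma_n)\|_q\le d_q(m+1)n^{-(q-1)/q}+\frac2n\sum_{j=1}^m j|\gamma_j|+2\sum_{l<j<n}(1-w_j)|\gamma_j|. \tag{2}$$

For $\kappa\ge0$, the last term is at most $2\sum_{l<j\le n}|\gamma_j|$, and (2) gives the inequality printed in McMurry and Politis (2010, Thm 1). For $q<2$, their proof carries the factor $18q^{3/2}(q-1)^{-1/2}$, which is absent here.

**REMARK 1.** The original definition also permits negative weights. In that case (2) gives the printed inequality with $4$ in place of its final $2$, and hence the same rate. A correction is unavoidable. Take $X_i=\epsilon_i+\epsilon_{i-2}$ with standard normal innovations, $l=1$, $c_\kappa=2$ and $w_2=-1/2$. Then

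$$\|\rho(\hat\Sigma_{\kappa,l}-\Sigma_n)\|_q\ge n^{-1}\big|E[\mathbf 1^{\mathsf T}(\hat\Sigma_{\kappa,l}-\Sigma_n)\mathbf 1]\big|=2\Big(1-\frac2n\Big)\Big(\frac32-\frac1n\Big)\to3.$$

The printed bound tends to $2$, whereas the right side of (2) tends to $3$. The factor $1-w_j$ also appears in the bias bound of Xiao and Wu (2012, eqn 20).

The extension to centred data, stated without proof in McMurry and Politis (2010, Remark 2), follows by the same method.

**COROLLARY 1.** *Let $\tilde\Sigma_{\kappa,l}$ be the estimator (1) computed from $Y_i=X_i-\bar X$. Under the conditions of Theorem 1, it satisfies (2) with $4d_q$ in place of $d_q$.*

## 3. LINEAR PROCESS BOOTSTRAP

Now let the series have unknown mean $\mu$, and fix $\eta,\beta>0$. Form a matrix $S$ by replacing each eigenvalue $d$ of $\tilde\Sigma_{\kappa,l}$ with $\max(d,\eta n^{-\beta}|Y|^2/n)$. Let $S=LL^{\mathsf T}$ be its Cholesky factorization, and let $S^{1/2}$ be its symmetric positive square root.

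Given a whitening matrix $\hat A$ and a matrix $R$ with $RR^{\mathsf T}=S$, the bootstrap of McMurry and Politis (2010) has three steps.

1. Compute $W=\hat AY$ and $\hat\sigma_W^2=n^{-1}|W-\bar W\mathbf 1|^2$.
2. Draw independent uniform indices $N_1,\ldots,N_n$ from $\{1,\ldots,n\}$, and put $Z_i^*=(W_{N_i}-\bar W)/\hat\sigma_W$.
3. Return $Y^*=RZ^*$.

The output may be defined arbitrarily when $Y=0$ or $\hat\sigma_W=0$. We write $P^*$, $E^*$ and $\operatorname{var}^*$ for operations conditional on the data.

**THEOREM 2.** *Suppose that $X_i-\mu$ satisfies the conditions of Theorem 1 with $q=2$, and that its spectral density satisfies $0<c_1\le f\le c_2<\infty$. Let $l=o(n^{1/2})$ and $\sum_{j>l}|\gamma_j|\to0$. Take $R=L$ or $R=S^{1/2}$, and assume one of the following:*

- *[a] $\hat A=L^{-1}$;*
- *[b] $\rho(\hat A-A_n)\to_P0$ for non-random matrices $A_n$ with $\rho(A_n)$ and $\rho(A_n^{-1})$ bounded.*

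*Then $\operatorname{var}^*[n^{1/2}\bar Y^*]\to_P\sigma^2=\sum_{j\in\mathbb Z}\gamma_j$, and*

$$\sup_x\big|P[n^{1/2}(\bar X-\mu)\le x]-P^*[n^{1/2}\bar Y^*\le x]\big|\to_P0. \tag{3}$$

For $R=L$, this gives Theorem 5 of McMurry and Politis (2010), with all the whitening matrices allowed by their Remark 4. The choice $R=S^{1/2}$ confirms, for the symmetric root, the conjecture made in that remark.

**REMARK 2.** The original proof compares the Cholesky factors of $S$ and $\Sigma_n$ in operator norm. In Jentsch and Politis (2015, Cor. 2.1 and Thm 4.1), this comparison costs a factor $\log^2n$ and leads to stronger conditions on $l$ and $\gamma_j$. Our proof of case [a] makes no such comparison.

## 4. TECHNICAL PROOFS

### 4.1. The main theorem

Lemma 1 is an $L^q$ form of the inequality of Efron and Stein (1981) and Steele (1986), and its ingredients are classical. Inequality (5), and the idea of iterating it over a cube, are due to Enflo (1969). The integral used to prove (5) goes back to Schoenberg (1938) and also underlies von Bahr and Esseen (1965). Pinelis (2015) derives related bounds through martingales, and Baslingker and Virág (2026) reduce the case $q=2$ to the cube. Our contribution is the use of this argument in place of the martingale method.

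**LEMMA 1.** *If $1\le q\le2$ and $F$ is a function of $\epsilon$ with $\|F\|_q<\infty$, then*

$$\|F-EF\|_q^q\le\sum_{k\in\mathbb Z}\|F-F^{\{k\}}\|_q^q. \tag{4}$$

**PROOF OF LEMMA 1.** All real $a,b,c,d$ satisfy

$$|a-c|^q+|b-d|^q\le|a-b|^q+|b-c|^q+|c-d|^q+|d-a|^q. \tag{5}$$

For $q=2$ this holds even for complex numbers, because the right side minus the left equals $|a-b+c-d|^2$. For $q<2$, apply that case to $e^{\mathrm ita},e^{\mathrm itb},e^{\mathrm itc},e^{\mathrm itd}$ and integrate against $t^{-1-q}\,dt$. This gives (5), since rescaling $t$ shows that

$$\int_0^\infty\frac{|e^{\mathrm itx}-e^{\mathrm ity}|^2}{t^{1+q}}\,dt=|x-y|^q\int_0^\infty\frac{|e^{\mathrm it}-1|^2}{t^{1+q}}\,dt,$$

and the last integral is finite and positive.

Put $\nu(A)=E|F-F^A|^q$. Exchanging $\epsilon_k$ with $\epsilon_k'$ for all $k\in A$ preserves the joint law, so $E|F^A-F^B|^q=\nu(A\triangle B)$. For disjoint $A$ and $B$, take expectations in (5) with $(a,b,c,d)=(F,F^A,F^{A\cup B},F^B)$ and divide by two:

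$$\nu(A\cup B)\le\nu(A)+\nu(B).$$

Since $F^{\mathbb Z}$ is an independent copy of $F$, Jensen's inequality and subadditivity give

$$\|F-EF\|_q^q\le\nu(\mathbb Z)\le\sum_{|k|\le K}\nu(\{k\})+\nu(\{k:|k|>K\}).$$

If $H$ depends on finitely many innovations, the last term is at most $(2\|F-H\|_q)^q$ for large $K$, because the resampling leaves $H$ unchanged. Such $H$ are dense in $L^q$, so that term tends to zero. □

**PROOF OF THEOREM 1.** Fix $0\le j<n$, and let $F=n\hat\gamma_j$. The identity $xy-x'y'=(x-x')y+x'(y-y')$ and the Cauchy–Schwarz inequality give

$$a_k:=\|F-F^{\{k\}}\|_q\le M\sum_{i=1}^{n-j}\big[\delta_{2q}(i-k)+\delta_{2q}(i+j-k)\big].$$

Thus $\sup_ka_k\le2M\Theta$ and $\sum_ka_k\le2nM\Theta$, so $\sum_ka_k^q\le n(2M\Theta)^q$. By Lemma 1,

$$\|\hat\gamma_j-E\hat\gamma_j\|_q\le2M\Theta\,n^{1/q-1}. \tag{6}$$

Let $J$ be the $n\times n$ shift matrix, with ones just above the diagonal. A symmetric Toeplitz matrix $[t_{|i-j|}]$ equals $t_0I+\sum_{j\ge1}t_j\{J^j+(J^j)^{\mathsf T}\}$. Since $\rho(J)\le1$,

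$$\rho([t_{|i-j|}])\le2\sum_{j=0}^{n-1}|t_j|. \tag{7}$$

As $E\hat\gamma_j=(1-j/n)\gamma_j$, the entries of $\hat\Sigma_{\kappa,l}-\Sigma_n$ are

$$t_j=w_j(\hat\gamma_j-E\hat\gamma_j)-w_j\frac jn\gamma_j-(1-w_j)\gamma_j.$$

Insert this in (7), take $L^q$ norms and use (6). Because $|w_j|\le1$, $w_j=0$ for $j>m$, and $w_j=1$ for $j\le l$, the three summands give the three terms of (2). □

### 4.2. Centred data

The next lemma is used only for Corollary 1 and Theorem 2. For a martingale proof of a bound of this kind, see El Machkouri *et al.* (2013, Prop. 1).

**LEMMA 2.** *Under the conditions of Theorem 1, $\|\sum_iu_iX_i\|_{2q}\le3\Theta|u|_q$ for every $u\in\mathbb R^n$.*

**PROOF OF LEMMA 2.** Put $U=\sum_iu_iX_i$ and $b_k=\|U-U^{\{k\}}\|_{2q}$. Then $b_k\le\sum_i|u_i|\delta_{2q}(i-k)$, so Young's convolution inequality gives $|b|_2\le|b|_q\le\Theta|u|_q$. Apply Lemma 1 to $U$ with exponent $2$, and to $U^2$ with exponent $q$:

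$$\|U\|_2\le|b|_2,\qquad \|U\|_{2q}^2\le\|U\|_2^2+2\|U\|_{2q}|b|_q.$$

Since $\|U\|_2\le\|U\|_{2q}$, it follows that $\|U\|_{2q}\le\|U\|_2+2|b|_q\le3|b|_q$. □

**PROOF OF COROLLARY 1.** Write $X=(X_1,\ldots,X_n)^{\mathsf T}$. Since $|Y|\le|X|$ and $|X-Y|=n^{1/2}|\bar X|$, centring changes $\hat\gamma_j$ by

$$n^{-1}|Y^{\mathsf T}J^jY-X^{\mathsf T}J^jX|\le2|\bar X|\hat\gamma_0^{1/2}.$$

We have $\|\hat\gamma_0^{1/2}\|_{2q}\le M$, and Lemma 2 gives $\|\bar X\|_{2q}\le3\Theta n^{1/q-1}$. By (7),

$$\|\rho(\tilde\Sigma_{\kappa,l}-\hat\Sigma_{\kappa,l})\|_q\le12M\Theta(m+1)n^{1/q-1}.$$

Add this to (2). □

### 4.3. The bootstrap

Call a matrix *$h$-banded* if its $(i,j)$ entry vanishes for $|i-j|>h$. Write $\nabla x=(x_{i+1}-x_i)_{i<n}$, and let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm. Part [i] below uses the polynomial approximation idea of Demko *et al.* (1984). Part [ii] starts from the displacement identity for Toeplitz matrices; see Kailath and Sayed (1995).

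**LEMMA 3.** *Let $S$ be a symmetric $h$-banded Toeplitz matrix, $h\ge1$, with eigenvalues in $[a,b]\subset(0,\infty)$ and Cholesky factor $L$. There is a constant $C$, depending only on $a$ and $b$, such that:*

- *[i] $|Bx|_4^4\le Ch|x|_4^4$ for all $x$ and each $B\in\{L^{\mathsf T},L^{-1},S^{1/2}\}$;*
- *[ii] $|\nabla(L\mathbf 1)|\le Ch^{1/2}$.*

**PROOF OF LEMMA 3.** The Cholesky recursion shows that $L$ is $h$-banded. Its singular values lie in $[a^{1/2},b^{1/2}]$, and hence so do its eigenvalues $L_{ii}$.

For [i], first let $B$ be any $h$-banded matrix. Split the indices into consecutive blocks of length $h$, the last possibly shorter. For a block $D$, let $D^+$ be its union with its neighbours. Then

$$|(Bx)_D|_4^4\le|(Bx)_D|^4\le\rho(B)^4|x_{D^+}|^4\le3h\rho(B)^4|x_{D^+}|_4^4.$$

Summing over the blocks gives

$$|Bx|_4\le(9h)^{1/4}\rho(B)|x|_4. \tag{8}$$

This settles $B=L^{\mathsf T}$. Now put $K=I-S/b$, so that $\rho(K)\le\theta:=1-a/b<1$. We have

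$$L^{-1}=L^{\mathsf T}S^{-1}=b^{-1}\sum_{k\ge0}L^{\mathsf T}K^k,\qquad S^{1/2}=b^{1/2}\sum_{k\ge0}\binom{1/2}{k}(-K)^k.$$

In each series, the $k$th term is $(k+1)h$-banded and has operator norm at most $\max(b^{1/2},b^{-1/2})\theta^k$. Apply (8) term by term and use $\sum_k(k+1)^{1/4}\theta^k<\infty$.

For [ii], let $L_1$ and $L_2$ be the leading and trailing $(n-1)\times(n-1)$ blocks of $L$, and let $v=(L_{21},\ldots,L_{n1})^{\mathsf T}$. The corresponding blocks of $S$ are equal, so

$$L_1L_1^{\mathsf T}=L_2L_2^{\mathsf T}+vv^{\mathsf T}.$$

Hence the triangular matrix $Q=L_1^{-1}L_2$ has $\rho(Q)\le1$, and so $\|Q\|_{\mathrm F}^2\le n-1$. Its diagonal entries are $Q_{ii}=L_{i+1,i+1}/L_{ii}$. Therefore

$$\|I-Q\|_{\mathrm F}^2\le2\sum_i(1-Q_{ii})\le-2\sum_i\log Q_{ii}=2\log(L_{11}/L_{nn})\le\log(b/a).$$

It follows that $\|L_2-L_1\|_{\mathrm F}^2\le b\log(b/a)$. Each row of $L_2-L_1$ has at most $h+1$ non-zero entries, so

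$$|\nabla(L\mathbf 1)|=|v+(L_2-L_1)\mathbf 1|\le b^{1/2}+\{(h+1)b\log(b/a)\}^{1/2}.\qquad\square$$

**PROOF OF THEOREM 2.** We may take $\mu=0$. Like the original proof, we use the central limit theorem for the observed series (Wu, 2005; El Machkouri *et al.*, 2013, Prop. 2 and Thm 1). It states that if $EX_0=0$, $EX_0^2<\infty$ and $\sum_{i\ge0}\delta_2(i)<\infty$, then $\sum_j|\gamma_j|<\infty$, and $n^{1/2}\bar X$ converges in law to $\mathrm N(0,\sigma^2)$ provided $\sigma^2>0$. Here $\sigma^2=2\pi f(0)>0$. We must obtain the same limit for the bootstrap.

Put $h=m+1=o(n^{1/2})$, $a=\pi c_1$ and $b=4\pi c_2$. The identity

$$x^{\mathsf T}\Sigma_nx=\int_{-\pi}^{\pi}\Big|\sum_jx_je^{\mathrm ij\omega}\Big|^2f(\omega)\,d\omega$$

places the eigenvalues of $\Sigma_n$ in $[2a,b/2]$. By Corollary 1, $\rho(\tilde\Sigma_{\kappa,l}-\Sigma_n)\to_P0$. So, with probability tending to one, the eigenvalues of $\tilde\Sigma_{\kappa,l}$ lie in $[a,b]$ and the threshold $\eta n^{-\beta}|Y|^2/n$ is below $a$. We work on this event, where $S=\tilde\Sigma_{\kappa,l}$ and Lemma 3 applies.

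Approximating $x^{-1/2}$ uniformly by polynomials on $[a,b]$ also gives $\rho(S^{-1/2}-\Sigma_n^{-1/2})\to_P0$. Thus case [b] includes $\hat A=S^{-1/2}$.

We claim that some data-dependent vector $V$ satisfies

$$|W-V|^2=o_P(n),\qquad |V|_4^4=O_P(hn),\qquad\text{and that}\quad \hat\sigma_W^{-1}=O_P(1). \tag{9}$$

In case [a], take $V=W$. Lemma 3[i] and $|Y|_4\le2|X|_4$ give the second assertion. For the third, write $Y=\bar WL\mathbf 1+L(W-\bar W\mathbf 1)$. By Lemma 3[ii],

$$n^{-1/2}|\nabla Y|\le C|\bar W|(h/n)^{1/2}+2b^{1/2}\hat\sigma_W.$$

The first term on the right is $o_P(1)$, since $|\bar W|\le(an)^{-1/2}|Y|=O_P(1)$. On the other hand, (6) gives

$$n^{-1}|\nabla Y|^2=2\hat\gamma_0-2\hat\gamma_1-(X_1^2+X_n^2)/n\to_P2(\gamma_0-\gamma_1).$$

This limit is positive because $\gamma_0-\gamma_1$ is an eigenvalue of $\Sigma_2$. Hence (9) holds.

In case [b], take $V=A_nX$. Then

$$|W-V|\le\rho(\hat A-A_n)|Y|+\rho(A_n)n^{1/2}|\bar X|=o_P(n^{1/2}).$$

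Lemma 2 gives $\|V_i\|_4\le3\Theta\rho(A_n)$, so $|V|_4^4=O_P(n)$. Also $E\bar V^2\le b\rho(A_n)^2/n$, so

$$n^{-1}|V-\bar V\mathbf 1|^2\ge\rho(A_n^{-1})^{-2}\gamma_0-o_P(1).$$

The square root of the left side differs from $\hat\sigma_W$ by at most $n^{-1/2}|W-V|$. This proves (9).

Finally, let $c=n^{-1/2}R^{\mathsf T}\mathbf 1$, so that $n^{1/2}\bar Y^*=\sum_ic_iZ_i^*$. Conditionally on the data, the $Z_i^*$ are iid with mean zero and variance one. Therefore

$$\operatorname{var}^*[n^{1/2}\bar Y^*]=|c|^2=n^{-1}\mathbf 1^{\mathsf T}S\mathbf 1=\sum_{|j|<n}(1-|j|/n)\gamma_j+o_P(1)\to_P\sigma^2.$$

Lemma 3[i] gives $|c|_4^4\le Ch/n$. Define the conditionally independent, centred variables $\xi_i=c_i(V_{N_i}-\bar V)/\hat\sigma_W$. By (9),

$$E^*\Big(n^{1/2}\bar Y^*-\sum_i\xi_i\Big)^2\le\frac{|c|^2|W-V|^2}{n\hat\sigma_W^2}=o_P(1),$$

$$\sum_iE^*\xi_i^4\le\frac{16|c|_4^4|V|_4^4}{n\hat\sigma_W^4}=O_P(h^2/n)=o_P(1).$$

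Every subsequence has a further subsequence along which the last three limits hold almost surely. Along it, Lyapunov's theorem and Slutsky's lemma show that the conditional law of $n^{1/2}\bar Y^*$ tends to $\mathrm N(0,\sigma^2)$. The limiting distribution function is continuous, so the convergence is uniform, and (3) follows. □

## REFERENCES

von Bahr, B. and Esseen, C.-G. (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* **36**:299–303.

Baslingker, J. and Virág, B. (2026) The Efron–Stein inequality for identically distributed pairs. arXiv:2605.05388.

Demko, S., Moss, W. F. and Smith, P. W. (1984) Decay rates for inverses of band matrices. *Mathematics of Computation* **43**:491–9.

Efron, B. and Stein, C. (1981) The jackknife estimate of variance. *Annals of Statistics* **9**:586–96.

El Machkouri, M., Volný, D. and Wu, W. B. (2013) A central limit theorem for stationary random fields. *Stochastic Processes and their Applications* **123**:1–14.

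Enflo, P. (1969) On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik* **8**:103–5.

Jentsch, C. and Politis, D. N. (2015) Covariance matrix estimation and linear process bootstrap for multivariate time series of possibly increasing dimension. *Annals of Statistics* **43**:1117–40.

Kailath, T. and Sayed, A. H. (1995) Displacement structure: theory and applications. *SIAM Review* **37**:297–386.

McMurry, T. L. and Politis, D. N. (2010) Banded and tapered estimates for autocovariance matrices and the linear process bootstrap. *Journal of Time Series Analysis* **31**:471–82.

Pinelis, I. (2015) Best possible bounds of the von Bahr–Esseen type. *Annals of Functional Analysis* **6**(4):1–29.

Schoenberg, I. J. (1938) Metric spaces and positive definite functions. *Transactions of the American Mathematical Society* **44**:522–36.

Steele, J. M. (1986) An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* **14**:753–8.

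Wu, W. B. (2005) Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* **102**:14150–4.

Wu, W. B. (2007) Strong invariance principles for dependent random variables. *Annals of Probability* **35**:2294–320.

Wu, W. B. and Pourahmadi, M. (2009) Banding sample autocovariance matrices of stationary processes. *Statistica Sinica* **19**:1755–68.

Xiao, H. and Wu, W. B. (2012) Covariance matrix estimation for stationary time series. *Annals of Statistics* **40**:466–93.
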